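# THE INTERPOLATED CONJUGATE GRADIENT METHOD IS THE MINIMAL ERROR METHOD FOR GIVEN TOTAL STEP LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a solvable equation with a bounded linear operator between Hilbert spaces, King's minimal error method is the most accurate gradient iteration with a given number of steps. The classical bounds for the propagated data error, however, involve the total length of the steps rather than their number. It is shown that, when this length is prescribed, the exact minimum of the error is attained by the conjugate gradient method for the normal equation, interpolated linearly between its iterates. The competing iterations may take arbitrarily many steps. For noisy data the error remains minimal up to an additive term comparable to the propagated data error of Tikhonov regularization. Hanke's stopping index for the minimal error method turns out to be the number of steps in the solution of the associated penalized problem. When a bound for the norm of the noise is known, this yields oracle inequalities for both methods without any source condition.

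*2020 Mathematics Subject Classification.* Primary 65J20, 65F10; Secondary 47A52, 42C05.

*Key words and phrases.* Linear ill-posed problems, conjugate gradients, minimal error method, variational principle, step sizes, oracle inequalities.

## 1. INTRODUCTION

Many regularization methods for a linear ill-posed equation $Tx=y$ with perturbed data $y^\delta$ can be written as a sequence of gradient steps,

$$z_0=0,\qquad z_j=z_{j-1}+h_jT^*(y^\delta-Tz_{j-1}),\quad j=1,\dots,n.\tag{1.1}$$

Landweber iteration and steepest descent have this form. If complex conjugate pairs of step sizes are admitted, then so does every method that works in the Krylov subspaces of the normal equation. The amount of regularization in (1.1) is reflected by the *total step length* $L=|h_1|+\dots+|h_n|$. For instance, if the steps are fixed and positive and their combined iteration operator is nonexpansive, then a data error of norm $\delta$ changes $z_n$ by at most $\delta\sqrt{2L}$, however large $n$ may be.

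Two choices of the step sizes are distinguished when their *number* is fixed. The conjugate gradient method (CG) of Hestenes and Stiefel [9], applied to the normal equation, minimizes the residual. The minimal error method (ME) studied by King [12] minimizes the error, provided that the data are in the range of $T$. This seems to speak for ME. Yet Nemirovskii [13] proved that CG with the discrepancy principle is order-optimal, whereas Hanke [8] found that this principle fails for ME. Hanke restored order-optimality by a rule that monitors the sum of the inverse squares of the ME residual norms, which amounts to watching the CG residual.

This paper asks which iteration has minimal error when the total step length is fixed and the number of steps is free. The problem is nonconvex and has an unbounded number of variables, but it has an exact solution: *the minimizer is CG*. More precisely, join consecutive CG iterates by line segments, and let $X[H]$ be the point of total step length $H$ on this polygon. If $y^\delta$ is in the domain of the generalized inverse $T^\dagger$, then every iteration (1.1) with $L\le H$ satisfies

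$$\|z_n-T^\dagger y^\delta\|^2\ \ge\ \|X[H]-T^\dagger y^\delta\|^2+\tfrac12\|z_n-X[H]\|^2 .\tag{1.2}$$

Implicit (Tikhonov) steps and gradient flow may be admitted as well, and a penalized form of (1.2) holds for arbitrary data. Thus ME solves the problem of optimal step sizes under an $\ell^0$ constraint, and CG solves it under an $\ell^1$ constraint. As on the solution path of the lasso [4], the vertices of the polygon are the points where a further variable becomes active. Hanke's sum is, up to a factor of two, the reciprocal of the Lagrange multiplier.

For positive steps, $L$ is the modulus of the derivative of the residual polynomial at the origin. The importance of this quantity for CG has been known since [13]; see also [6, Chapter 7]. The closest earlier work is due to Hucker and Reiß [10], who introduced the interpolated iteration into regularization theory. They compare its prediction error with error bounds for gradient flow, up to constant factors. They also describe a single edge of the polygon by a problem of fixed degree with a penalty on the leading coefficient [10, Remark 4.2]. Hucker, Reiß and Stark [11] use the total step length as a clock. They bound the prediction risk of CG by that of gradient flow at half this time, with a factor that depends on the spectrum. For gradient descent and gradient flow themselves, descriptions by quadratic penalties are given in [1]. An exact optimality property like (1.2) does not seem to have been observed.

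Sect. 2 recalls the connection between ME and CG, and Sect. 3 contains the variational principle. In Sect. 4 it is shown that, for every realization of the noise, $X[H]$ is as close to the true solution as any competitor, up to a term that is at most a universal multiple of the propagated data error of Tikhonov regularization. Sect. 5 returns to Hanke's stopping rule and proves oracle inequalities for bounded noise, which contain the order-optimal error bounds of [13] and [8] for perturbed data. Exact arithmetic is assumed throughout.

## 2. THE MINIMAL ERROR METHOD AND THE CG POLYGON

Let $T:\mathcal X\to\mathcal Y$ be a nonzero bounded linear operator between real Hilbert spaces. In this section and the next, $y^\delta$ is any nonzero element of $\mathcal Y$. Let $E_\lambda$ be the spectral projector of $TT^*$ for the interval $[0,\lambda]$, and put

$$d\nu=d\|E_\lambda y^\delta\|^2,\qquad [\varphi,\psi]=\int\varphi\psi\,d\nu .$$

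The measure $\nu$ lives on $[0,\|T\|^2]$ and includes the mass $\|E_0y^\delta\|^2$ at the origin. Quotients by $\lambda$ are always extended to $\lambda=0$ by continuity. A *residual function* $p=1-\lambda q$, with $q$ continuous, defines the approximation $z_p=q(T^*T)T^*y^\delta$. One has

$$y^\delta-Tz_p=p(TT^*)y^\delta,\qquad \|z_p-z_{\tilde p}\|^2=\int\frac{(p-\tilde p)^2}{\lambda}\,d\nu .\tag{2.1}$$

The iteration (1.1) corresponds to $p(\lambda)=\prod_j(1-h_j\lambda)$.

The following facts can be found in [8, Sect. 2] and [3, Chapter I]. The ME and CG iterates with initial guess zero are $x_k=z_{p_k}$ and $X_k=z_{P_k}$. Here $p_k$ is the $k$th orthogonal polynomial for $[\cdot,\cdot]$, and $P_k$ is the $k$th kernel polynomial at the origin, both normalized to the value one at zero. Put

$$t_{-1}=0,\qquad t_k=\sum_{j=0}^k\|y^\delta-Tx_j\|^{-2}=\sum_{j=0}^k[p_j,p_j]^{-1}.\tag{2.2}$$

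Whenever $t_k$ is finite,

$$t_kP_k=\sum_{j=0}^k\frac{p_j}{[p_j,p_j]},\qquad t_k[P_k,\varphi]=\varphi(0)\quad\text{if }\deg\varphi\le k.\tag{2.3}$$

In particular, $\|y^\delta-TX_k\|^2=1/t_k$.

If the support of $\nu$ has exactly $n<\infty$ positive points, then CG terminates with $X_n=T^\dagger y^\delta$, and only indices $k\le n$ occur. If in addition $E_0y^\delta=0$, then $x_n=X_n$ and $t_n=\infty$. In every case the CG residual norms decrease to $\|E_0y^\delta\|$, so that

$$t_\infty:=\sup_kt_k=\|E_0y^\delta\|^{-2}\in(0,\infty].$$

The sum (2.2) will now serve as a continuous time variable. For $0<t<t_\infty$, let $k$ be the index with $t_{k-1}<t\le t_k$, and define

$$R_t=\frac{t_{k-1}}tP_{k-1}+\Big(1-\frac{t_{k-1}}t\Big)p_k,\qquad X(t)=z_{R_t},\qquad H(t)=-R_t'(0).\tag{2.4}$$

For $k=0$ this means $R_t=1$. By (2.3), $X(t)$ moves from $X_{k-1}$ on a straight line towards $x_k$, and it arrives at $X_k$ when $t=t_k$. This way of averaging iterates goes back to [9]. The location of the zeros in the next lemma is also known [10, Lemma 4.5]; a proof is included for completeness.

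**Lemma 2.1.** *Let $0<t<t_\infty$ and $t_{k-1}<t\le t_k$.*

(i) *$t[R_t,\varphi]=\varphi(0)$ for all polynomials $\varphi$ of degree less than $k$.*

(ii) *$t[R_t,R_t]<1$ if $t<t_k$.*

(iii) *$R_t$ has degree $k$, and all its zeros are positive.*

(iv) *The increments $x_{j+1}-x_j$ are nonzero and mutually orthogonal. With $m_j=\|x_{j+1}-x_j\|^2$,*

$$X(t)=\sum_{j<k}\Big(1-\frac{t_j}t\Big)(x_{j+1}-x_j),\qquad H(t)=\sum_{j<k}\Big(1-\frac{t_j}t\Big)m_jt_j .\tag{2.5}$$

*Proof.* Assertion (i) follows from (2.3) and the orthogonality of $p_k$ to polynomials of lower degree. For the same reasons,

$$t^2[R_t,R_t]=t_{k-1}+\frac{(t-t_{k-1})^2}{t_k-t_{k-1}},$$

which is less than $t$ if $t<t_k$. This proves (ii).

For (iii), let $k\ge1$. Let $0<\theta_1<\dots<\theta_k$ be the zeros of $p_k$, let $w_i>0$ be the weights of the associated Gauss rule for $\nu$, and let $\ell_i$ be the Lagrange polynomials for these nodes. The rule is exact up to degree $2k-1$, so (i) gives $t\,w_iR_t(\theta_i)=\ell_i(0)$. Hence $R_t(\theta_i)$ has the sign $(-1)^{i-1}$. For large $\lambda$, $R_t(\lambda)$ has the sign of $p_k(\lambda)$, which is $(-1)^k$. This accounts for $k$ positive zeros.

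Finally, $(p_j-p_{j+1})/\lambda$ has degree $j$ and is orthogonal to all polynomials of lower degree with respect to $[\cdot,\lambda\,\cdot]$. It therefore equals $\gamma_jP_j$ with some $\gamma_j\neq0$, and the increments are mutually orthogonal. Moreover,

$$m_j=[\gamma_jP_j,\,p_j-p_{j+1}]=\gamma_j/t_j ,$$

so that $p_j'(0)-p_{j+1}'(0)=\gamma_j=m_jt_j$. By (2.3) and summation by parts,

$$R_t=1+\sum_{j<k}(1-t_j/t)(p_{j+1}-p_j),$$

and (2.5) follows. $\square$

By (2.5), $H(t)$ is continuous, and it is strictly increasing for $t\ge t_0$. On each edge of the polygon, $X(t)$ and $H(t)$ are affine functions of $1/t$. The polygon can therefore be parametrized by $H$: let $X[H]$ be the piecewise linear function of $H\ge0$ with

$$X[H]=X_k\quad\text{for }H=|P_k'(0)|,\qquad k=0,1,\dots$$

If CG terminates at step $n$, put $X[H]=X_n$ for $H\ge|P_n'(0)|$. Apart from this terminal case, every $H>0$ equals $H(t)$ for some $t<t_\infty$, and then $X[H]=X(t)$. Indeed, the zeros of $P_k$ are at most $\|T\|^2$, and hence

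$$|P_k'(0)|\ge k\|T\|^{-2}.\tag{2.6}$$

The numbers $|P_k'(0)|$ are available during the iteration from a scalar recursion. No zeros have to be computed.

## 3. A VARIATIONAL PRINCIPLE

Let $\mathcal F$ be the class of residual functions

$$p(\lambda)=e^{-s\lambda}\,\frac{\prod_{j=1}^n(1-h_j\lambda)}{\prod_{i=1}^m(1+g_i\lambda)},\qquad L(p)=s+\sum_j|h_j|+\sum_ig_i .\tag{3.1}$$

Here $n$ and $m$ are arbitrary, $s\ge0$ and $g_i\ge0$. The $h_j$ are real or occur in complex conjugate pairs, and common factors are cancelled. The number $L(p)$ is the total step length. The class contains all real polynomials with $p(0)=1$. It also contains Tikhonov regularization with parameter $\alpha$, for which $L=1/\alpha$, its iterated versions, and gradient flow (Showalter's method). It does not contain spectral cut-off. By Lemma 2.1(iii), $L(R_t)=H(t)$.

For $p\in\mathcal F$ define

$$J_t(p)=\int\frac{p^2-1}{\lambda}\,d\nu+\frac2t\,L(p).\tag{3.2}$$

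If $y^\delta\in\mathcal R(T)$, then

$$J_t(p)=\|z_p-T^\dagger y^\delta\|^2+\frac2t\,L(p)-\|T^\dagger y^\delta\|^2 .\tag{3.3}$$

So $J_t$ is the squared error plus a penalty, shifted by a constant in such a way that it makes sense for all data. The main result of this paper identifies its global minimum.

**Theorem 3.1.** *Let $0\ne y^\delta\in\mathcal Y$ and $0<t<t_\infty$. Then, for every $p\in\mathcal F$,*

$$J_t(p)\ \ge\ J_t(R_t)+\tfrac12\|z_p-X(t)\|^2 .\tag{3.4}$$

*In particular, $R_t$ minimizes $J_t$ over $\mathcal F$, and every minimizer yields the approximation $X(t)$.*

Write $\bar p\prec p$ if $\bar p(\lambda)$ lies between $0$ and $p(\lambda)$ for every $\lambda\ge0$. The first step is a reduction to nonnegative step sizes.

**Lemma 3.2.** *Let $p\in\mathcal F$ and $L(p)\le H$. Then there is a function*

$$\bar p(\lambda)=e^{-\sigma\lambda}\prod_j(1-a_j\lambda),\qquad \sigma\ge0,\quad a_j\ge0,\quad \sigma+\sum_ja_j=H,\tag{3.5}$$

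*with $\bar p\prec p$. Moreover, $p$ and every function $\bar p$ of the form (3.5) satisfy*

$$1-H\lambda\le p(\lambda)\le\frac1{1-H\lambda},\qquad 1-H\lambda\le\bar p(\lambda)\le e^{-H\lambda},\qquad 0\le H\lambda<1.\tag{3.6}$$

*Proof.* Take $a_j=\max\{\operatorname{Re}h_j,0\}$ and $\sigma=H-\sum a_j$. Then $\sigma\ge s+\sum g_i$. For a conjugate pair,

$$(1-h\lambda)(1-\bar h\lambda)=(1-\lambda\operatorname{Re}h)^2+(\lambda\operatorname{Im}h)^2\ \ge\ (1-\lambda\operatorname{Re}h)^2 .\tag{3.7}$$

A real factor or a pair with $\operatorname{Re}h\le0$ is at least one, and $(1+g\lambda)^{-1}\ge e^{-g\lambda}$. Hence $\bar p\prec p$.

The bounds (3.6) follow by estimating the modulus of each factor and using $\prod(1-u_j)\ge1-\sum u_j$ for $u_j\in[0,1]$. Note that $p$ is positive for $H\lambda<1$, because it does not vanish there. $\square$

The core of the argument is the following lower bound for the total step length. As usual, $u_+=\max\{u,0\}$.

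**Proposition 3.3.** *Let $0<t<t_\infty$ and $R=R_t$. Then, for every $p\in\mathcal F$,*

$$L(p)-H(t)\ \ge\ t\int\frac{R^2-(Rp)_+}{\lambda}\,d\nu .\tag{3.8}$$

*Proof.* Near $\lambda=0$ the integrand equals $R(R-p)/\lambda$. The integral is therefore well defined. It depends continuously on $t$ and on the parameters in (3.1), so it suffices to treat the case $t_{k-1}<t<t_k$.

If $\bar p\prec p$, then $(R\bar p)_+\le(Rp)_+$. By Lemma 3.2 with $H=L(p)$, it is thus enough to consider functions of the form (3.5). Since $(1-\sigma\lambda/i)^i\to e^{-\sigma\lambda}$ locally uniformly in the complex plane as $i\to\infty$, one may also assume that $\sigma=0$.

Fix $n\in\mathbb N$ and $K>0$. On the simplex

$$\Delta=\Big\{a\in[0,\infty)^n:\ \sum_ja_j\le K\Big\}$$

consider the continuous function

$$G(a)=\sum_ja_j-H(t)+t\int\frac{(R\pi_a)_+-R^2}{\lambda}\,d\nu,\qquad \pi_a(\lambda)=\prod_j(1-a_j\lambda).$$

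It has to be shown that $G\ge0$. Let $a$ minimize $G$ over $\Delta$. Let $d$ be the number of its positive entries, which is the degree of $\pi_a$.

Suppose that $d>k$. Then $\lambda R$ has degree at most $d$. For small $\varepsilon>0$ one can therefore factorize

$$\pi_a+\varepsilon\lambda R=\prod_{j=1}^d(1-h_j\lambda),$$

where the $h_j$ are real or occur in conjugate pairs, and are close to the positive entries of $a$. In particular, $\operatorname{Re}h_j>0$. Comparing the derivatives at zero gives

$$\sum_j\operatorname{Re}h_j=\sum_ja_j-\varepsilon .$$

Let $a'\in\Delta$ consist of the numbers $\operatorname{Re}h_j$ and $n-d$ zeros. By (3.7), $\pi_{a'}\prec\pi_a+\varepsilon\lambda R$, and hence

$$(R\pi_{a'})_+\le(R\pi_a+\varepsilon\lambda R^2)_+\le(R\pi_a)_++\varepsilon\lambda R^2,\qquad\lambda\ge0 .$$

Together with Lemma 2.1(ii), this gives

$$G(a')\le G(a)-\varepsilon+\varepsilon\,t[R,R]<G(a),$$

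which contradicts the choice of $a$.

Consequently $d\le k$, and $(\pi_a-R)/\lambda$ is a polynomial of degree less than $k$. Using $(R\pi_a)_+\ge R\pi_a$ and Lemma 2.1(i), one obtains

$$G(a)\ \ge\ -\pi_a'(0)+R'(0)+t\Big[R,\frac{\pi_a-R}\lambda\Big]=0 .$$

Since $n$ and $K$ were arbitrary, (3.8) follows. $\square$

*Proof of Theorem 3.1.* With $R=R_t$, Proposition 3.3 yields

$$J_t(p)-J_t(R)=\int\frac{p^2-R^2}\lambda\,d\nu+\frac2t\big(L(p)-H(t)\big)\ \ge\ \int\frac{p^2+R^2-2(Rp)_+}\lambda\,d\nu .$$

The last numerator equals $(p-R)^2$ where $Rp\ge0$. Elsewhere it equals $p^2+R^2$, which is at least $\frac12(p-R)^2$. Now (3.4) follows from (2.1). $\square$

The constrained form of the principle is the inequality announced in the introduction.

**Corollary 3.4.** *Let $y^\delta\in\mathcal D(T^\dagger)$ and $H>0$. Then every $p\in\mathcal F$ with $L(p)\le H$ satisfies*

$$\|z_p-T^\dagger y^\delta\|^2\ \ge\ \|X[H]-T^\dagger y^\delta\|^2+\tfrac12\|z_p-X[H]\|^2 .$$

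*Thus $X[H]$ is the unique approximation of minimal error among those of total step length at most $H$.*

*Proof.* None of the terms changes if $y^\delta$ is replaced by $(I-E_0)y^\delta$. So assume that $y^\delta\in\mathcal R(T)$. In the terminal case $X[H]=T^\dagger y^\delta$, and there is nothing to prove. Otherwise choose $t$ with $H(t)=H$, and combine (3.3) and (3.4). $\square$

For a symmetric positive definite system $Bx=b$, take $T=B^{1/2}$ and $y^\delta=B^{-1/2}b$. The classical conjugate gradient method minimizes the energy norm of the error for a given number of steps. By Corollary 3.4, its polygon minimizes the *Euclidean* norm of the error for a given total step length.

*Remarks.* (a) The penalty in (3.3) is the usual bound for the squared propagated data error at noise level $t^{-1/2}$. To see this, let $p=1-\lambda q$ belong to (1.1) with positive steps, and let $|p|\le1$ on the spectrum of $T^*T$. From $q=\sum_jh_j\prod_{i<j}(1-h_i\lambda)$ one obtains $|q|\le L$ for $L\lambda\le2$. On the rest of the spectrum, $|q|\le2/\lambda\le L$. Since $|\lambda q|\le2$, it follows that $\|q(T^*T)T^*\|^2\le2L$.

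(b) The moduli in the definition of $L$ cannot be dropped. The polynomials $(1-\lambda^2\|T\|^{-4})^n$ have $\sum h_j=0$, and for $y^\delta\in\mathcal R(T)$ their errors tend to zero.

(c) At equal total step length, ME can be worse than CG by an arbitrarily large factor, even for exact data. Let $T=\operatorname{diag}(1,\sigma)$ and $y^\delta=(1,\sigma^{-3/2})$, with $\sigma\to\infty$. The first ME step has length $h=(1+\sigma^{-3})/(1+\sigma^{-1})$ and leaves an error $\sim\sigma^{-1/2}$. The two steps $\sigma^{-2}$ and $h-\sigma^{-2}$ leave an error $\sim\sigma^{-1}$, and $X[h]$ is at least as accurate.

## 4. PERTURBED DATA

From now on let $y\in\mathcal R(T)$, $x^\dagger=T^\dagger y$, and

$$y^\delta=y+\xi,\qquad d\rho=d\|E_\lambda\xi\|^2 .$$

Errors are measured with respect to $x^\dagger$. If $y^\delta=0$, all approximations are zero and the theorems below hold trivially. The following estimate transfers Theorem 3.1 to this situation.

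**Lemma 4.1.** *Let $0<t<t_\infty$ and $\alpha>0$, and let $p\in\mathcal F$ be positive on $[0,\alpha]$. Put $a=\|z_p-x^\dagger\|$, and put $f=(1-R_t/p)/\lambda$ on $[0,\alpha]$. Then*

$$\begin{aligned}\|X(t)-x^\dagger\|^2+\frac2tH(t)\ \le\ a^2+\frac2tL(p)&+2\int_{(\alpha,\infty)}\frac{d\rho}\lambda+2\int_{[0,\alpha]}|f|\,d\rho\\&+2a\Big(\int_{[0,\alpha]}\lambda f^2\,d\rho\Big)^{1/2}.\end{aligned}\tag{4.1}$$

*Proof.* For $p=1-\lambda q$ one has $(p^2-1)/\lambda=\lambda q^2-2q$. Since $y^\delta=Tx^\dagger+\xi$, this gives

$$\int\frac{p^2-1}\lambda\,d\nu=\|z_p-x^\dagger\|^2-\|x^\dagger\|^2-2\langle\xi,q(TT^*)y^\delta\rangle .$$

The same identity holds for $R_t=1-\lambda Q$. With $v=(Q-q)(TT^*)y^\delta$, inequality (3.4) therefore becomes

$$\|X(t)-x^\dagger\|^2+\frac2tH(t)+\tfrac12\|X(t)-z_p\|^2\ \le\ a^2+\frac2tL(p)+2\langle\xi,v\rangle .\tag{4.2}$$

Split $\xi$ at $\alpha$. The element $u=T^\dagger(I-E_\alpha)\xi$ satisfies $Tu=(I-E_\alpha)\xi$ and $\|u\|^2=\int_{(\alpha,\infty)}\lambda^{-1}d\rho$. Since $T^*v=X(t)-z_p$,

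$$2\langle(I-E_\alpha)\xi,v\rangle=2\langle u,X(t)-z_p\rangle\le2\|u\|^2+\tfrac12\|X(t)-z_p\|^2 .$$

On $[0,\alpha]$ one has $Q-q=fp$. By (2.1), $p(TT^*)y^\delta=\xi-T(z_p-x^\dagger)$. Hence

$$\langle E_\alpha\xi,v\rangle=\int_{[0,\alpha]}f\,d\rho-\big\langle T^*f(TT^*)E_\alpha\xi,\ z_p-x^\dagger\big\rangle .$$

Insert these two relations into (4.2) and apply the Cauchy–Schwarz inequality. $\square$

The effect of the noise will be measured by

$$N_H=\|\chi_H(T^*T)T^*\xi\|,\qquad \chi_H(\lambda)=\min\{2H,1/\lambda\}.$$

One has

$$\frac1{\lambda+1/H}\le\chi_H(\lambda)\le\frac3{\lambda+1/H}.\tag{4.3}$$

So $N_H$ is within a factor of three of the propagated data error of Tikhonov regularization with parameter $1/H$, for the same $\xi$. It is bounded by $\|\xi\|\sqrt{2H}$, but it is much smaller when the noise is concentrated near the bottom of the spectrum.

**Theorem 4.2.** *Let $y\in\mathcal R(T)$, $\xi\in\mathcal Y$ and $H>0$. Then every $p\in\mathcal F$ with $L(p)\le H$ satisfies*

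$$\|X[H]-x^\dagger\|\ \le\ \|z_p-x^\dagger\|+(1+\sqrt2)\,N_H .\tag{4.4}$$

*If, in addition, $0\le p\le1$ on the spectrum of $T^*T$, then*

$$\|X[H]-x^\dagger\|\ \le\ \|p(T^*T)x^\dagger\|+(2+\sqrt2)\,N_H .\tag{4.5}$$

The function $p$ may depend on the data, and even on $x^\dagger$.

*Proof.* Let $\alpha=1/(2H)$, so that

$$N_H^2=4H^2\int_{[0,\alpha]}\lambda\,d\rho+\int_{(\alpha,\infty)}\frac{d\rho}\lambda .$$

Consider first the terminal case $H\ge|P_n'(0)|$. The positive points in the support of $\nu$ are the zeros of $P_n$, so they are at least $1/H$. If $F$ is the spectral projector of $T^*T$ for $[0,\alpha]$, it follows that $FX[H]=Fz_p=0$. Furthermore, $(I-F)(X[H]-x^\dagger)=T^\dagger(I-E_\alpha)\xi$. Thus

$$\|X[H]-x^\dagger\|\le\|Fx^\dagger\|+N_H\le\|z_p-x^\dagger\|+N_H .$$

Otherwise, choose $t$ with $H(t)=H$, and let $\bar p\prec p$ be given by Lemma 3.2. Write $\bar p=\vartheta p$, with $\vartheta=1$ at the zeros of $p$. Then $0\le\vartheta\le1$, and (3.6) shows that $\vartheta\ge(1-H\lambda)^2$ for $H\lambda<1$. The function $\psi=(1-\vartheta)/\lambda$ therefore satisfies $0\le\psi\le\chi_H$. From $(1-\bar p)/\lambda=\vartheta q+\psi$ one obtains

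$$z_{\bar p}-x^\dagger=\vartheta(T^*T)(z_p-x^\dagger)+\psi(T^*T)T^*\xi ,$$

and hence

$$a:=\|z_{\bar p}-x^\dagger\|\le\|z_p-x^\dagger\|+N_H .\tag{4.6}$$

Now apply Lemma 4.1 to $\bar p$. The two penalty terms cancel. Both $R_t$ and $\bar p$ have the form (3.5) with the same $H$. On $[0,\alpha]$, (3.6) thus gives $|R_t-\bar p|\le H^2\lambda^2/2$ and $\bar p\ge1/2$. Consequently $|f|\le H^2\lambda$ and $\lambda f^2\le H^2\lambda/4$ on this interval, and (4.1) yields

$$\|X[H]-x^\dagger\|^2\le a^2+2N_H^2+\tfrac12aN_H\le(a+\sqrt2N_H)^2 .$$

Together with (4.6), this proves (4.4).

If $0\le p\le1$ on the spectrum, then $0\le q\le\chi_H$ there, by (3.6). So (4.5) follows from (4.4) and the identity $z_p-x^\dagger=-p(T^*T)x^\dagger+q(T^*T)T^*\xi$. $\square$

Inequality (4.5) splits the error in the way that is familiar from linear methods: the first term does not involve the noise, and the second does not involve the solution. With $p=e^{-H\lambda}$ and $\|\xi\|\le\delta$, it shows that $X[H]\to x^\dagger$ whenever $H\to\infty$ and $\delta^2H\to0$. The parameter $H$ can thus be chosen a priori, although the CG iterate with a fixed index may depend discontinuously on the data [5].

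The additive term in (4.4) is needed, and its constant cannot be smaller than one. This is seen from $T=I$, $H=1$, $x^\dagger=0$ and $p=1$. For ME no such inequality holds with any constants. Indeed, in the counterexample of [8, Sect. 4] the noise is orthogonal to $\mathcal R(T)$, so that $N_H=0$ for all $H$, while $\|x_k\|\to\infty$ by [8, Theorem 3.1].

All quantities in Theorem 4.2 depend on the data only through the right-hand side $b=T^*y^\delta$ of the normal equation. This permits noise of infinite norm, as in the statistical setting of [2].

**Corollary 4.3.** *Let $y\in\mathcal R(T)$ and $H>0$. Let all approximations be computed from $b=T^*y+\zeta$, where $\zeta\in\mathcal N(T)^\perp$. Then (4.4) and (4.5) hold with $N_H=\|\chi_H(T^*T)\zeta\|$.*

*Suppose further that $\zeta$ is random, with $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2<\infty$. Let $z$ be the Tikhonov approximation with parameter $1/H$, or the gradient flow at time $H$. Then*

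$$\big(\mathbb E\|X[H]-x^\dagger\|^2\big)^{1/2}\le9\,\big(\mathbb E\|z-x^\dagger\|^2\big)^{1/2}.$$

*Proof.* If the spectral measure of $b$ with respect to $T^*T$ has finite support, then $b\in\mathcal R(T^*)$, and Theorem 4.2 applies directly. Otherwise take $b_i\in\mathcal R(T^*)$ with $b_i\to b$. Each $P_k$ is determined by a nonsingular linear system whose entries are moments $\langle(T^*T)^jb,b\rangle$. It is therefore the limit of the corresponding polynomials for $b_i$. The numbers $|P_k'(0)|$ increase strictly because the zeros interlace, and by (2.6) only finitely many of them are needed to define $X[H]$. Hence $X[H]$ is the limit of the corresponding points for $b_i$. The quantities $z_p$ and $N_H$ are continuous in $b$, so the inequalities pass to the limit.

For both linear methods, $q(\lambda)\ge(\lambda+1/H)^{-1}$. By (4.3) and $\mathbb E\zeta=0$,

$$\mathbb EN_H^2\le9\,\mathbb E\|q(T^*T)\zeta\|^2\le9\,\mathbb E\|z-x^\dagger\|^2 .$$

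The second assertion now follows from (4.4), since $1+3(1+\sqrt2)<9$. $\square$

This covers white noise in $\mathcal Y$ whenever $T$ is a Hilbert–Schmidt operator. No further condition on the singular values and no smoothness of $x^\dagger$ are required.

*Remark.* There is a counterpart for the prediction error, which is the loss considered in [11]. Apply the above results to the operator $T^*$ with data $T^*y^\delta$. The CG residual polynomials of this problem minimize $\|p(T^*T)T^*y^\delta\|$, so they are those of the LSMR method [7] for the original problem. By Corollary 3.4, the point $\tilde X[H]$ on the LSMR polygon has the smallest *residual* among all $z_p$ with $L(p)\le H$. For these $p$, Theorem 4.2 gives

$$\|T(\tilde X[H]-x^\dagger)\|\le\|T(z_p-x^\dagger)\|+(1+\sqrt2)\,\|\chi_H(TT^*)TT^*\xi\| .$$

## 5. THE STOPPING RULE

Assume now that a bound $\|y-y^\delta\|\le\delta$ with $\delta>0$ is known, and fix $\tau>1$. In the notation (2.2), Hanke's rule [8, Stopping Rule 5.1] stops ME at the first index $k=k(\delta)$ with

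$$t_k\ \ge\ t:=(\tau\delta)^{-2}.\tag{5.1}$$

The discrepancy principle stops CG at the same index. Since $\|E_0y^\delta\|\le\delta$, one has $t<t_\infty$, and Theorem 3.1 gives this index a variational meaning. The functional

$$\int\frac{p^2-1}\lambda\,d\nu+2\tau^2\delta^2L(p)$$

is minimized over $\mathcal F$ by an iteration (1.1) with exactly $k(\delta)$ positive steps. No iteration (1.1) with fewer steps attains the minimum, because by (2.5) the point $X(t)$ does not lie in a smaller Krylov subspace. The ME iterate $x_{k(\delta)}$ results from keeping this number of steps and minimizing the integral without the penalty.

The same principle bounds the true error.

**Theorem 5.1.** *Assume that $y\in\mathcal R(T)$, $\|y-y^\delta\|\le\delta$ and $\tau>1$, and let $t$ and $k(\delta)$ be given by (5.1). Then, for every $p\in\mathcal F$,*

$$\|X(t)-x^\dagger\|^2\ \le\ \Big(1+\frac1{2(\tau^2-1)}\Big)\|z_p-x^\dagger\|^2+6\tau^2\delta^2L(p).\tag{5.2}$$

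*Moreover, with a constant $c$ that depends on $\tau$ only,*

$$\max\big\{\|x_{k(\delta)}-x^\dagger\|^2,\ \|X_{k(\delta)}-x^\dagger\|^2\big\}\ \le\ c\,\inf_{p\in\mathcal F}\big(\|z_p-x^\dagger\|^2+\delta^2L(p)\big).\tag{5.3}$$

*Proof.* Write $a=\|z_p-x^\dagger\|$, $L=L(p)$ and $H=H(t)$. If $H=L=0$, then $X(t)=z_p=0$, and both (5.2) and (5.5) below are trivial. Otherwise put $\alpha=(H+2L)^{-1}$.

For $0\le\lambda\le\alpha$ one has $H\lambda\le1$ and $L\lambda\le1/2$. By (3.6) and continuity, $p$ is positive on $[0,\alpha]$, and

$$1-(H+L)\lambda\le(1-H\lambda)(1-L\lambda)\le\frac{R_t(\lambda)}{p(\lambda)}\le\frac1{1-L\lambda}\le1+2L\lambda .$$

Hence the function $f$ of Lemma 4.1 satisfies $|f|\le1/\alpha$. Put $\kappa=\delta/\sqrt\alpha$. The last three terms in (4.1) then add up to at most $2\kappa^2+2a\kappa$. Since $2H/t=2\tau^2\kappa^2-4\tau^2\delta^2L$, it follows that

$$\|X(t)-x^\dagger\|^2+2(\tau^2-1)\kappa^2-2a\kappa\ \le\ a^2+6\tau^2\delta^2L .\tag{5.4}$$

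The terms containing $\kappa$ add up to at least $-a^2/(2\tau^2-2)$, which proves (5.2).

On the other hand, $2a\kappa\le(\tau^2-1)\kappa^2+a^2/(\tau^2-1)$. So (5.4) also gives

$$\delta^2H(t)\le\kappa^2\le c\,(a^2+\delta^2L).\tag{5.5}$$

This holds for every $\tau>1$. Replacing $\tau$ by $\sqrt\tau$, one obtains the same bound for $\delta^2H(\tau t)$, with a different $c$.

Let $k=k(\delta)$. Since $t_j<t$ for $j<k$, Lemma 2.1(iv) yields

$$\|x_k-X(t)\|^2=\sum_{j<k}m_j\frac{t_j^2}{t^2}\le\frac1t\sum_{j<k}m_jt_j\le\frac{\tau^3}{\tau-1}\,\delta^2H(\tau t)\le c\,(a^2+\delta^2L).$$

Together with (5.2), this proves (5.3) for $x_k$. The CG iterate $X_k$ lies on the segment between $X(t)$ and $x_k$, and therefore it satisfies the same bound. $\square$

To recover the known convergence rates, take $p=e^{-s\lambda}$. If $x^\dagger=(T^*T)^\mu w$ with $\mu>0$ and $\|w\|\le\omega$, then

$$\|z_p-x^\dagger\|\le\omega\Big(\frac{\mu}{es}\Big)^{\mu}+\delta\sqrt s .$$

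With $s=(\omega/\delta)^{2/(2\mu+1)}$, (5.3) bounds the errors of CG and ME by a multiple of $\omega^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}$. These are the order-optimal estimates of Nemirovskii [13] and Hanke [8, Theorem 5.1]. Neither of them has been used above.
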